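\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Augmented Lagrangian methods with unconstrained subproblems for
semidefinite complementarity constraints:\\
strong stationarity and second-order conditions}
\author{Claude}
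\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mathematical programs with semidefinite cone complementarity
constraints (SDCMPCC). Recent augmented Lagrangian methods for this class keep
the complementarity set in their subproblems and reach C- or M-stationary
points. We penalize all constraints, so that each subproblem is unconstrained
and its solver only has to pass a local stopping test. With a gradient test,
feasible accumulation points satisfy a spectral strengthening of
C-stationarity, under a condition strictly weaker than SDCMPCC-Robinson. With
an additional curvature test and SDCMPCC-LICQ, they are M-stationary and satisfy
the weak second-order necessary condition. For almost all perturbations of
smooth data, they are strict local minimizers. Our main result is that, for
analytic data, adding a vanishing concave spectral term gives strong
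stationarity together with the second-order condition. Neither strict
complementarity nor bounded multipliers are assumed.
\end{abstract}

\noindent{\bf Keywords:} Semidefinite Complementarity, Augmented Lagrangian
Methods, Strong Stationarity, Second-Order Conditions

\section{Introduction}

Complementarity between two positive semidefinite matrices appears in bilevel
and inverse semidefinite programming and in rank-constrained optimization.
Robinson's constraint qualification (CQ) fails at every feasible point of the
resulting problems, called SDCMPCC. Optimality is therefore described by weak
(W), Clarke (C), Mordukhovich (M) and strong (S) stationarity, developed for
this class by Ding, Sun and Ye~\cite{DSY}. Among the four, only S-stationarity
always excludes feasible first-order descent directions.

For scalar complementarity constraints (MPCC), augmented Lagrangian methods have
been studied in detail under the linear independence condition MPCC-LICQ.
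Izmailov, Solodov and Uskov~\cite{ISU} proved that the classical method reaches
C-stationary points, and S-stationary points when its multipliers stay bounded.
Andreani, Secchin and Silva~\cite{ASS} obtained M-stationarity from second-order
solutions of the subproblems. Huang, Yang and Teo~\cite{HYT} obtained
S-stationarity and a second-order condition by assuming upper-level strict
complementarity. Recently, Birgin and Mart\'inez~\cite{BM} reached
S-stationarity without this assumption, through a special inner solver that
swaps complementary variables and restores the constraint values.

Less is known for matrices. Santos, Costa, Krulikovski and
Geremia~\cite[Theorems~6.1 and~6.2]{SCKG} keep a complementary pair of slack
matrices in each subproblem. Under their SDCMPCC-Robinson condition they obtain
a form of W-stationarity, and a form of C-stationarity when the subproblem
residual is also small relative to one of the multipliers (their
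Assumption~6.1). Hou, Peng and Ding~\cite{HPD}, building on Jia, Kanzow, Mehlitz
and Wachsmuth~\cite{JKMW}, improved the conclusion to M-stationarity under
AM-regularity. They showed that projection onto the complementarity set is
NP-hard, and they solve the subproblems by a dedicated rotation procedure.
Earlier, Wu and Zhang~\cite{WZ} analyzed a bilinear penalty method, which is the
closest semidefinite predecessor of our results on C- and M-stationarity. For
second-order cones, Liang et al.~\cite{Liang} penalize all constraints and study
convergence to Karush--Kuhn--Tucker (KKT) points under bounded penalty
parameters or a Robinson-type condition.

Here we apply the safeguarded method of nonlinear semidefinite
programming~\cite{AHV} directly to the formulation of~\cite{SCKG}, without slack
variables. The obstacle is that this formulation may have no KKT multipliers
even at a strictly complementary minimizer satisfying SDCMPCC-LICQ;
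see~\cite[Example~2.2]{HPD}. We bound the rate at which the multiplier estimates
diverge, and show that suitable combinations of them remain bounded.

\medskip
\noindent\textbf{Main contributions:}
\begin{enumerate}
\item For $C^1$ data and a gradient test, we prove that the product of the two
biactive multiplier blocks has only real nonnegative eigenvalues
(Theorem~\ref{thm:first}). C-stationarity restricts only its trace. Compared
with~\cite{SCKG}, the CQ is strictly weaker, the conclusion is strictly
stronger, and no analogue of Assumption~6.1 is needed.
\item With a curvature test and SDCMPCC-LICQ, we obtain M-stationarity and the
weak second-order necessary condition (Theorem~\ref{thm:second}). For almost all
perturbations of smooth data, every feasible accumulation point is a strict
local minimizer (Theorem~\ref{thm:generic}).
\item Our main result, Theorem~\ref{thm:strong}, concerns analytic data. After an
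explicit vanishing term is added to the augmented Lagrangian, every feasible
accumulation point satisfying SDCMPCC-LICQ is S-stationary and satisfies the
weak second-order necessary condition. This holds for any inner solver that
passes the two tests. Example~\ref{ex:sharp} shows that the added term cannot be
omitted and that $C^\infty$ data are not enough.
\end{enumerate}
The conclusions in items~2 and~3 are stronger than that of~\cite{HPD}. They do
not contain that result, which uses only first derivatives and a CQ weaker than
SDCMPCC-LICQ.

\subsection{Structure of the Paper}
Section~\ref{sec:nlsdp} recalls the augmented Lagrangian of a nonlinear
semidefinite program and describes the stopping tests. Section~\ref{sec:problem}
states the problem and its spectral structure, and Section~\ref{sec:stat}
collects the stationarity notions and CQs. The algorithm and its analysis are in
Section~\ref{sec:alg}, followed by conclusions in Section~\ref{sec:concl}. Two
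proofs are deferred to the appendices.

\subsection{Notation}
We write $\Sy^m$ for the real symmetric matrices of order $m$ and $\Sy^m_+$ for
the positive semidefinite cone. Matrices carry the inner product
$\ip{A}{B}=\tr(A^\top B)$ and its norm, and pairs carry the product norm. The
projection of $M$ onto the positive semidefinite cone is $[M]_+$. A scalar
function is applied to a symmetric matrix through its eigenvalues. For a mapping
$G$, the derivative, its adjoint and the second derivative are $DG(x)$,
$DG(x)^*$ and $D^2G(x)[d,d]$. Hessians are identified with quadratic forms.

\section{The Augmented Lagrangian in Nonlinear Semidefinite Programming}
\label{sec:nlsdp}

Consider the minimization of $f(x)$ subject to $C(x)\preceq0$, where
$f\colon\R^n\to\R$ and $C\colon\R^n\to\Sy^p$ are $C^1$. For $\rho>0$ and
$\Lambda\succeq0$, let
\[
L_\rho(x,\Lambda):=f(x)+\frac1{2\rho}\big\|[M]_+\big\|^2,
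\qquad M:=\Lambda+\rho C(x).
\]
Its gradient in $x$ is $\nabla L_\rho(x,\Lambda)=\nabla f(x)+DC(x)^*[M]_+$.

Since the projection is nonsmooth, we need a substitute for the Hessian. Let $M$
have eigenvalues $m_i$. In an orthonormal eigenbasis of $M$, define the operator
$\D_M$ by $(\D_ME)_{ij}=w_{ij}E_{ij}$, where
\begin{equation}\label{eq:weights}
w_{ij}:=\int_0^1\mathbf 1_{[0,\infty)}\big((1-s)m_i+sm_j\big)\,ds .
\end{equation}
Thus $w_{ij}=1$ if $m_i,m_j\ge0$, $w_{ij}=0$ if $m_i,m_j<0$, and
$w_{ij}=m_i/(m_i-m_j)$ if $m_i\ge0>m_j$. The operator $\D_M$ is self-adjoint,
has norm at most one, and satisfies $\D_MM=\D_M[M]_+=[M]_+$.

\begin{lemma}[{\cite[Theorem~4.7]{SunSun}}]\label{lem:proj}
The mapping $[\,\cdot\,]_+$ is directionally differentiable. Its derivative at
$M$ in the direction $E$ is obtained from $\D_ME$ by replacing the diagonal
block $E_{00}$ associated with $\ker M$ by $[E_{00}]_+$.
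\end{lemma}

The next definition is the matrix version of the approximate Hessian of
Andreani, Birgin, Mart\'inez and Schuverdt~\cite{ABMS}.

\begin{definition}
For $C^2$ data and $\varepsilon\ge0$, the \emph{$\varepsilon$-Hessian} of
$L_\rho$ is
\[
\nabla^2_\varepsilon L_\rho(x,\Lambda)[d,d]:=\nabla^2f(x)[d,d]
+\ip{[M]_+}{D^2C(x)[d,d]}+\rho\ip{DC(x)d}{\D_{M+\varepsilon I}DC(x)d}.
\]
\end{definition}

For $\Psi=L_\rho(\cdot,\Lambda)$ and $\varepsilon>0$, we use the gradient test
and the curvature test
\begin{align}
\|\nabla\Psi(x)\|&\le\varepsilon,\label{T1}\tag{T1}\\
\nabla^2_\varepsilon\Psi(x)&\succeq-\varepsilon I.\label{T2}\tag{T2}
\end{align}
A simple descent method is enough to pass them. If \eqref{T1} fails, take
$d=-\nabla\Psi(x)/\|\nabla\Psi(x)\|$. If only \eqref{T2} fails, take a unit
vector $d$ with $\nabla^2_\varepsilon\Psi(x)[d,d]<-\varepsilon$ and
$\ip{\nabla\Psi(x)}{d}\le0$. Then move to $x+sd$, with the largest
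$s\in\{1,\frac12,\frac14,\dots\}$ such that
$\Psi(x+sd)\le\Psi(x)-\varepsilon s^2/4$. The following result is proved in
Appendix~\ref{app:inner}.

\begin{proposition}\label{prop:inner}
Let the data be $C^2$ and let $\varepsilon>0$. Every local minimizer of $\Psi$
satisfies \eqref{T1} and \eqref{T2}. If the initial sublevel set of $\Psi$ is
bounded, the descent method satisfies both tests after finitely many steps. For
\eqref{T1} alone, $C^1$ data suffice.
\end{proposition}

\section{Complementarity Constraints and Their Spectral Structure}
\label{sec:problem}

Given $C^1$ mappings $f\colon\R^n\to\R$ and $G,H\colon\R^n\to\Sy^m$, we consider
\begin{equation}\label{P}\tag{SDCMPCC}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad
G(x)\succeq0,\quad H(x)\succeq0,\quad\ip{G(x)}{H(x)}\le0 .
\end{equation}
The convention of~\cite{DSY,HPD,SCKG} is recovered by changing the signs of $H$
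and of its multiplier. With $\Phi:=(G,H)$, feasibility means that
\[
\Phi(x)\in\W:=\{(X,Y)\in\Sy^m_+\times\Sy^m_+ : XY=0\}.
\]
The problem has the form of Section~\ref{sec:nlsdp} with
\[
C(x):=\diag\big(-G(x),\,-H(x),\,\ip{G(x)}{H(x)}\big),
\]
and its multiplier estimates belong to
$\mathcal K:=\{\diag(A,B,\mu):A,B\in\Sy^m_+,\ \mu\ge0\}$.

The matrices of a pair $(X,Y)\in\W$ have a common orthonormal eigenbasis. We
partition it into index sets $\alpha,\beta,\gamma$, which correspond to the
range of $X$, the common kernel, and the range of $Y$. Blocks of matrices refer
to this basis, and the $\beta\beta$ block is called \emph{biactive}.

Invertible matrices act on $\W$ by
$P\cdot(X,Y):=(PXP^\top,P^{-\top}YP^{-1})$. There are finitely many orbits, one
for each possible pair of ranks. Being semialgebraic and homogeneous, they are
embedded submanifolds. The tangent space of the orbit at $(X,Y)$ is the range of
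\[
T_{X,Y}(Z):=(ZX+XZ^\top,\,-Z^\top Y-YZ),\qquad Z\in\R^{m\times m}.
\]
A related stratification by inertia is studied in~\cite{BDFL}. For
$\Gamma=(\Gamma_G,\Gamma_H)\in\Sy^m\times\Sy^m$ we have
$\ip{\Gamma}{T_{X,Y}(Z)}=2\tr\big(Z(X\Gamma_G-\Gamma_HY)\big)$. Hence the normal
space of the orbit is
\[
N^W(X,Y):=\{\Gamma : X\Gamma_G=\Gamma_HY\}.
\]
As observed in~\cite[(2.4)]{HPD}, this equation is equivalent to
\begin{equation}\label{eq:W}
\begin{gathered}
(\Gamma_G)_{\alpha\alpha}=0,\quad(\Gamma_G)_{\alpha\beta}=0,\quad
(\Gamma_H)_{\beta\gamma}=0,\quad(\Gamma_H)_{\gamma\gamma}=0,\\
X_{\alpha\alpha}(\Gamma_G)_{\alpha\gamma}
=(\Gamma_H)_{\alpha\gamma}Y_{\gamma\gamma}.
\end{gathered}
\end{equation}

\section{Stationarity Notions}\label{sec:stat}

Throughout the rest of the paper, $\bar x$ is feasible and
$(\bar X,\bar Y):=\Phi(\bar x)$.

\subsection{First-Order Notions}
For $(X,Y)\in\W$, define the following subsets of $N^W(X,Y)$:
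\begin{itemize}
\item $N^C(X,Y)$, by
$\tr\big((\Gamma_G)_{\beta\beta}(\Gamma_H)_{\beta\beta}\big)\ge0$;
\item $N^{SC}(X,Y)$, by requiring all eigenvalues of
$(\Gamma_G)_{\beta\beta}(\Gamma_H)_{\beta\beta}$ to be real and nonnegative;
\item $N^S(X,Y)$, by $(\Gamma_G)_{\beta\beta}\preceq0$ and
$(\Gamma_H)_{\beta\beta}\preceq0$;
\item $N^M(X,Y)$, as the set of limits of $\Gamma^k\in N^S(X^k,Y^k)$ with
$\W\ni(X^k,Y^k)\to(X,Y)$.
\end{itemize}
The sets $N^S$ and $N^M$ are the proximal and the limiting normal cones of
$\W$~\cite{DSY}.

\begin{definition}
The point $\bar x$ is \emph{W-, C-, spectrally C-, M-} or \emph{S-stationary} if
$\nabla f(\bar x)+D\Phi(\bar x)^*\bar\Gamma=0$ for some $\bar\Gamma$ in $N^W$,
$N^C$, $N^{SC}$, $N^M$ or $N^S$ at $(\bar X,\bar Y)$, respectively.
\end{definition}

Apart from the spectral notion, these are the definitions of~\cite{DSY}. We have
$N^{SC}\subset N^C$, and the biactive blocks $I$ and $\diag(2,-1)$ show that the
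inclusion can be strict. The W- and C-stationarity of~\cite{SCKG} are weaker
than those above, because they retain from \eqref{eq:W} only
$(\Gamma_G)_{\alpha\alpha}=0$ and $(\Gamma_H)_{\gamma\gamma}=0$.

\begin{definition}
We say that \emph{SDCMPCC-LICQ} holds at $\bar x$ if $D\Phi(\bar x)^*\Gamma=0$
has no nonzero solution in $N^W(\bar X,\bar Y)$. We say that the
\emph{spectral CQ} holds if it has no nonzero solution in
$N^{SC}(\bar X,\bar Y)$.
\end{definition}

By duality, SDCMPCC-LICQ means that
\begin{equation}\label{eq:onto}
(d,Z)\mapsto D\Phi(\bar x)d-T_{\bar X,\bar Y}(Z)
\quad\text{maps onto }\Sy^m\times\Sy^m .
\end{equation}
It makes the multiplier $\bar\Gamma$ unique. The SDCMPCC-Robinson condition
of~\cite{SCKG}, in dual form, excludes all nonzero solutions of
$D\Phi(\bar x)^*\Gamma=0$ with $(\Gamma_G)_{\alpha\alpha}=0$ and
$(\Gamma_H)_{\gamma\gamma}=0$. Therefore
\[
\text{SDCMPCC-Robinson}\ \Longrightarrow\ \text{SDCMPCC-LICQ}
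\ \Longrightarrow\ \text{spectral CQ}.
\]
The next two examples show that neither implication can be reversed.

\begin{example}\label{ex:licq}
Let $n=3$, $\bar x=0$, $f(x)=-4x_1$ and
\[
G(x)=\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix},\qquad
H(x)=\begin{pmatrix}x_3&x_1\\x_1&1\end{pmatrix}.
\]
Here $N^W$ is given by $(\Gamma_G)_{11}=(\Gamma_H)_{22}=0$ and
$(\Gamma_G)_{12}=(\Gamma_H)_{12}$. On this space,
$D\Phi(0)^*\Gamma=(4(\Gamma_G)_{12},(\Gamma_G)_{22},(\Gamma_H)_{11})$. Thus
SDCMPCC-LICQ holds, and the multiplier has $(\bar\Gamma_G)_{12}=1$.
SDCMPCC-Robinson would require $n\ge4$.
\end{example}

\begin{example}\label{ex:monotone}
Let $x=(y,S)$ with $S\in\Sy^m$, let $G(x)=S$, and assume that
$\ip{D_SH(x)E}{E}>0$ for all $E\neq0$. This covers strongly monotone lower-level
problems. If $D\Phi(\bar x)^*\Gamma=0$, then
$\Gamma_G=-D_SH(\bar x)^*\Gamma_H$, so $\ip{\Gamma_G}{\Gamma_H}<0$ unless
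$\Gamma=0$. On the other hand, \eqref{eq:W} gives, for $\Gamma\in N^{SC}$,
\[
\ip{\Gamma_G}{\Gamma_H}=\ip{(\Gamma_G)_{\beta\beta}}{(\Gamma_H)_{\beta\beta}}
+2\ip{(\Gamma_G)_{\alpha\gamma}}{(\Gamma_H)_{\alpha\gamma}}\ge0 .
\]
So the spectral CQ holds at every feasible point. For $H(x)=S$, SDCMPCC-LICQ
fails at $S=0$.
\end{example}

\subsection{Second-Order Notions}
For $x\in\R^n$, $X,Y\in\Sy^m$ and a pair $\Gamma$, put
\begin{equation}\label{eq:Q}
\begin{aligned}
\kappa(Z)&:=2\ip{\Gamma_G}{ZXZ^\top}+2\ip{\Gamma_H}{Z^\top YZ}
+4\tr(Z^2X\Gamma_G),\\
Q(d,Z)&:=\nabla^2f(x)[d,d]+\ip{\Gamma}{D^2\Phi(x)[d,d]}-\kappa(Z).
\end{aligned}
\end{equation}
We write $\bar\kappa$ and $\bar Q$ for these forms at
$(\bar x,\bar X,\bar Y,\bar\Gamma)$.

\begin{definition}
A W-stationary point $\bar x$ with multiplier $\bar\Gamma$ satisfies the
\emph{weak second-order necessary condition} (WSONC) if $\bar Q(d,Z)\ge0$
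whenever $D\Phi(\bar x)d=T_{\bar X,\bar Y}(Z)$.
\end{definition}

\begin{remark}\label{rem:hess}
Under SDCMPCC-LICQ, $\Phi$ is transversal at $\bar x$ to the orbit of
$(\bar X,\bar Y)$. The feasible points with the same ranks then form a manifold
$\mathcal M$ near $\bar x$, whose tangent vectors are the directions $d$ in the
definition. Direct differentiation and $\bar X\bar\Gamma_G=\bar\Gamma_H\bar Y$
give
\[
\bar\kappa(Z)=\frac{d^2}{ds^2}\Big|_{s=0}
\ip{\bar\Gamma}{e^{sZ}\cdot(\bar X,\bar Y)} .
\]
Since $\bar\Gamma$ is normal to the orbit, every $C^2$ curve in the orbit with
the same velocity gives the same value. Hence $\bar Q(d,Z)$ is the Hessian of
$f|_{\mathcal M}$ at $\bar x$ in the direction $d$. Conditions on the full
critical cone are studied in~\cite{LP}.
\end{remark}

\section{An Augmented Lagrangian Strategy with Unconstrained Subproblems}
\label{sec:alg}

We analyze three variants of one algorithm. Variants~I and~II are the classical
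safeguarded method with first- and second-order tests. Variant~III adds to the
objective the term
\begin{equation}\label{eq:R}
R_\rho(x):=\tr r_\rho(G(x))+\tr r_\rho(H(x)),\qquad
r_\rho(t):=\sigma\big(t-\sqrt{t^2+\delta^2}\,\big),
\end{equation}
where
\[
\sigma:=\rho^{-1/12},\qquad\delta:=\rho^{-1/8}.
\]
The function $r_\rho$ is analytic, negative and concave, with
$0<r_\rho'<2\sigma$. Its slope vanishes as $\rho\to\infty$, while
$r_\rho''(0)=-\sigma/\delta\to-\infty$. Concave spectral functions are well-known
surrogates for the rank~\cite{FHB}. The idea of excluding small nonzero entries
through the second-order condition of a concave regularizer is taken from Chen,
Xu and Ye~\cite{CXY}.

\begin{algorithm}[H]
\caption{Augmented Lagrangian method with unconstrained subproblems}
\label{alg}
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item \textbf{(Initialization)} Fix $\rho_1>0$, $\eta>1$, $\tau\in(0,1)$, a
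compact convex set $\mathcal B\subset\mathcal K$ and
$\bar\Lambda^1\in\mathcal B$. Put $k=1$.
\item \textbf{(Subproblem)} Take $\varepsilon_k>0$, with $\varepsilon_k\to0$
along the run. Find $x^k$ that passes, with tolerance $\varepsilon_k$:
\begin{itemize}
\item Variant I: test \eqref{T1} for $\Psi_k=L_{\rho_k}(\cdot,\bar\Lambda^k)$;
\item Variant II: tests \eqref{T1} and \eqref{T2} for the same function;
\item Variant III: tests \eqref{T1} and \eqref{T2} for
$\Psi_k=L_{\rho_k}(\cdot,\bar\Lambda^k)+R_{\rho_k}$, where
$\varepsilon_k=O(\rho_k^{-1/3})$.
\end{itemize}
\item \textbf{(Multiplier update)} Let
$\Lambda^{k+1}=[\bar\Lambda^k+\rho_kC(x^k)]_+$, and let $\bar\Lambda^{k+1}$ be
its projection onto $\mathcal B$.
\item \textbf{(Penalty update)} Let
$\mathcal V^k=\|\Lambda^{k+1}-\bar\Lambda^k\|/\rho_k$ and take
$\rho_{k+1}\ge\rho_k$. Require $\rho_{k+1}\ge\eta\rho_k$ if $k>1$ and
$\mathcal V^k>\tau\mathcal V^{k-1}$, and always in Variant~III.
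\item Increase $k$ by one and go to Step~2.
\end{enumerate}
\end{algorithm}

The data are $C^1$ in Variant~I and $C^2$ in Variants~II and~III. In
Variant~III, $\Psi_k$ is the augmented Lagrangian for the objective
$f+R_{\rho_k}$, so Proposition~\ref{prop:inner} applies to all three variants.

\begin{remark}
As in~\cite{HPD,SCKG}, our theorems concern feasible accumulation points.
Suppose that a feasible point $x^\circ$ is known and that
$\Psi_k(x^k)\le\Psi_k(x^\circ)$ for all $k$, which any descent method can
ensure. Then all accumulation points are feasible. If $\rho_k\to\infty$, this
follows on dividing the inequality by $\rho_k$. Otherwise it follows from
$\mathcal V^k\to0$ and $C(x^k)\preceq(\Lambda^{k+1}-\bar\Lambda^k)/\rho_k$.
\end{remark}

\subsection{First-Order Analysis}

The following notion lets us treat both the iterates and the auxiliary curves
that appear later.

\begin{definition}
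Let $x^k\to\bar x$, let $\{\hat\Lambda^k\}\subset\mathcal K$ be bounded, and put
$\Omega^k:=[\hat\Lambda^k+\rho_kC(x^k)]_+$. The sequence
$(x^k,\rho_k,\hat\Lambda^k)$ is \emph{admissible} if
$\nabla L_{\rho_k}(x^k,\hat\Lambda^k)\to0$ and either $\rho_k\to\infty$, or
$\rho_k$ has a finite positive limit and $\Omega^k-\hat\Lambda^k\to0$.
\end{definition}

Given a run of Algorithm~\ref{alg} with a feasible accumulation point $\bar x$,
we always restrict it to a subsequence converging to $\bar x$ and set
$\hat\Lambda^k:=\bar\Lambda^k+\varepsilon_kI$. Then
$\Omega^k-\Lambda^{k+1}=O(\varepsilon_k)$. Consequently,
\begin{equation}\label{eq:shift}
\begin{aligned}
\nabla L_{\rho_k}(x^k,\hat\Lambda^k)
&=\nabla L_{\rho_k}(x^k,\bar\Lambda^k)+O(\varepsilon_k),\\
\nabla_0^2L_{\rho_k}(x^k,\hat\Lambda^k)
&=\nabla^2_{\varepsilon_k}L_{\rho_k}(x^k,\bar\Lambda^k)+O(\varepsilon_k),
\end{aligned}
\end{equation}
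the second relation being for $C^2$ data. This sequence is admissible. Indeed,
$\nabla R_{\rho_k}(x^k)\to0$ in Variant~III, and $\mathcal V^k\to0$ whenever
$\{\rho_k\}$ is bounded.

From now on we omit the index $k$. Limits and the symbols $O$ and $o$ refer to
$k\to\infty$, the mappings $G$ and $H$ are evaluated at $x=x^k$, and $L$ stands
for $L_{\rho_k}(x^k,\hat\Lambda^k)$. Write $\Omega=\diag(A,B,\mu)$ and
$\hat\Lambda=\diag(\hat A,\hat B,\hat\mu)$, and define
\[
\Delta=(\Delta_G,\Delta_H):=\frac{(A-\hat A,\,B-\hat B)}{\rho},\qquad
(X,Y):=(G,H)+\Delta,\qquad
\Gamma:=(\mu Y-A,\ \mu X-B).
\]
Since $\hat A-\rho G=A-\rho X$ and $A=[\hat A-\rho G]_+$, and similarly for $H$,
we have
\begin{equation}\label{eq:compl}
X,Y\succeq0,\qquad AX=0,\qquad BY=0 .
\end{equation}
It follows that
\begin{equation}\label{eq:ident}
X\Gamma_G=\mu XY=\Gamma_HY,\qquad\Gamma_G\Gamma_H=\mu^2YX+AB .
\end{equation}
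Finally, with
$\Gamma^\circ:=(\mu H-A,\mu G-B)=\Gamma-\mu(\Delta_H,\Delta_G)$,
\begin{equation}\label{eq:grad}
\nabla L=\nabla f(x)+D\Phi(x)^*\Gamma^\circ .
\end{equation}

\begin{lemma}\label{lem:est}
Let the spectral CQ hold at $\bar x$. Along any admissible sequence,
$(X,Y)\to(\bar X,\bar Y)$, the pair $\Gamma$ is bounded, and
\[
\|\Omega\|=O(\rho^{1/3}),\qquad\mu\|\Delta\|\to0,\qquad\rho\|\Delta\|^2\to0 .
\]
Every accumulation point $\bar\Gamma$ of $\Gamma$ lies in
$N^{SC}(\bar X,\bar Y)$ and satisfies
$\nabla f(\bar x)+D\Phi(\bar x)^*\bar\Gamma=0$.
\end{lemma}

\begin{proof}
If $\rho$ is bounded, then $\Omega$ is bounded and $\Delta\to0$. If
$\rho\to\infty$, then $\Omega/\rho\to[C(\bar x)]_+=0$, and again $\Delta\to0$. So
$(X,Y)\to(\bar X,\bar Y)$.

We first claim that every accumulation point $\Gamma'$ of positive multiples of
$\Gamma$ belongs to $N^{SC}(\bar X,\bar Y)$. The matrices $YX$ and $AB$ are
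products of positive semidefinite matrices, so their eigenvalues are real and
nonnegative. By \eqref{eq:compl}, $(YX)(AB)=0=(AB)(YX)$. They can therefore be
triangularized simultaneously, and \eqref{eq:ident} shows that the spectrum of
$\Gamma_G\Gamma_H$ lies in $[0,\infty)$. The same holds for
$\Gamma'_G\Gamma'_H$ by continuity. Also $\Gamma'\in N^W(\bar X,\bar Y)$ by
\eqref{eq:ident}. By \eqref{eq:W}, the matrix $\Gamma'_G\Gamma'_H$ is block
lower triangular in the order $\alpha,\beta,\gamma$, with middle block
$(\Gamma'_G)_{\beta\beta}(\Gamma'_H)_{\beta\beta}$. The claim follows.

If $\rho$ is bounded, the lemma now follows from \eqref{eq:grad}. Let
$\rho\to\infty$, and set $t:=1+\|\Gamma\|$ and $\omega:=1+\|\Omega\|$. Then
$\omega=o(\rho)$, $\|\Delta\|=O(\omega/\rho)$, and $\omega=O(t+\mu)$ by the
definition of $\Gamma$. We show that
\begin{equation}\label{eq:cube}
\omega^3=O(\rho t^2).
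\end{equation}
Otherwise $\omega^3/(\rho t^2)\to\infty$ along a subsequence. Since
$\omega=o(\rho)$, this gives $\omega/t\to\infty$, and hence $\omega=O(\mu)$ and
$\mu\to\infty$. Whenever $\mu>0$ we have $\mu=\hat\mu+\rho\ip GH$, that is,
\begin{equation}\label{eq:XY}
\rho\ip XY=\mu-\hat\mu+\ip{X}{B-\hat B}+\ip{A-\hat A}{Y}
-\rho\ip{\Delta_G}{\Delta_H}.
\end{equation}
Here $\ip XB\ge0$, $\ip AY\ge0$, and the last term is $O(\omega^2/\rho)=o(\mu)$.
Thus $\rho\ip XY\ge\mu/2$ for large $k$. Taking the trace in \eqref{eq:ident},
\[
t^2\ge\ip{\Gamma_G}{\Gamma_H}=\mu^2\ip XY+\ip AB\ge\frac{\mu^3}{2\rho}.
\]
Since $\omega=O(\mu)$, this contradicts the choice of the subsequence and proves
\eqref{eq:cube}.

By \eqref{eq:cube},
$\|\Gamma-\Gamma^\circ\|=O(\omega^2/\rho)=O\big(t\sqrt{\omega/\rho}\,\big)=o(t)$.
Suppose that $t\to\infty$ along a subsequence. Dividing \eqref{eq:grad} by $t$
and using the claim, we obtain a unit element of $N^{SC}(\bar X,\bar Y)$ in the
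kernel of $D\Phi(\bar x)^*$, which the spectral CQ excludes. So $t$ is bounded.
Then $\omega=O(\rho^{1/3})$ and $\omega^2/\rho\to0$, which gives the stated
estimates. The last assertion follows from the claim and \eqref{eq:grad}.
\end{proof}

\begin{theorem}\label{thm:first}
Let $\bar x$ be a feasible accumulation point of any variant of
Algorithm~\ref{alg}. If the spectral CQ holds at $\bar x$, in particular if
SDCMPCC-Robinson holds, then $\bar x$ is spectrally C-stationary. Moreover,
$\|\Lambda^{k+1}\|=O(\rho_k^{1/3})$ along every subsequence converging to
$\bar x$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:est}, and recall that
$\Omega^k-\Lambda^{k+1}=O(\varepsilon_k)$.
\end{proof}

\begin{remark}
The exponent $1/3$ is exact whenever $\Gamma\to\bar\Gamma$ and
$\bar X\bar\Gamma_G\ne0$, as in Example~\ref{ex:licq}. In that case
$\mu XY\to\bar X\bar\Gamma_G$ and $XY\to0$, so $\mu\to\infty$ and
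$\rho\to\infty$. By \eqref{eq:XY},
$\|XY\|^2\le\|X\|\,\|Y\|\ip XY=O(\rho^{-2/3})$, and therefore
$\rho^{1/3}=O(\mu)$. So the bounded-multiplier argument for S-stationarity
in~\cite{ISU} is not available for such problems.
\end{remark}

\subsection{Second-Order Analysis}

Under SDCMPCC-LICQ, Lemma~\ref{lem:est} shows that $\Gamma$ converges to the
unique multiplier $\bar\Gamma$. The next lemma shows that the divergent terms of
the Hessian cancel along the directions $T_{X,Y}(Z)$. The estimate of the
projection terms in its proof is the usual comparison with the curvature of the
semidefinite cone; see~\cite{LYF}.

\begin{lemma}\label{lem:curv}
Let the data be $C^2$, let SDCMPCC-LICQ hold at $\bar x$, and consider an
admissible sequence. Let $U,V\in\R^{m\times m}$ depend on $k$ in such a way that
\[
E_0:=UX+XU^\top,\qquad F_0:=VY+YV^\top
\]
are bounded and $\ip{E_0}{Y}+\ip{X}{F_0}=0$. For large $k$, there are bounded
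$(d,Z)$ such that
\begin{equation}\label{eq:lift}
(E,F):=D\Phi(x)d=(E_0,F_0)+T_{X,Y}(Z).
\end{equation}
For any such $(d,Z)$, with $Q$ given by \eqref{eq:Q},
\[
\nabla_0^2L[d,d]\le Q(d,Z)+2\mu\ip{E_0}{F_0}+2\ip{A}{UXU^\top}+2\ip{B}{VYV^\top}
+O\big(\|(E_0,F_0)\|\big)+o(1).
\]
\end{lemma}

\begin{proof}
The linear maps $(d,Z)\mapsto D\Phi(x)d-T_{X,Y}(Z)$ converge to the surjection
\eqref{eq:onto}. They therefore have uniformly bounded right inverses for large
$k$, which gives \eqref{eq:lift}.

By the definition of the Hessian, with some $\chi\in\{0,1\}$,
\begin{align*}
\nabla_0^2L[d,d]={}&\nabla^2f(x)[d,d]+\ip{\Gamma^\circ}{D^2\Phi(x)[d,d]}
+2\mu\ip EF\\
&+\rho\ip{E}{\D_{A-\rho X}E}+\rho\ip{F}{\D_{B-\rho Y}F}
+\chi\rho\big(\ip EH+\ip GF\big)^2 .
\end{align*}
Lemma~\ref{lem:est} allows us to replace $\Gamma^\circ$ by $\Gamma$ at the cost
of $o(1)$. Moreover,
\[
\ip EY+\ip XF=2\tr(ZXY)-2\tr(XYZ)=0 .
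\]
Since $(G,H)=(X,Y)-\Delta$, the last term of the Hessian is
$O(\rho\|\Delta\|^2)=o(1)$.

Write $E=\tilde UX+X\tilde U^\top$ with $\tilde U=U+Z$. Work in a common
eigenbasis of $A$ and $X$, with eigenvalues $a_i$ and $\lambda_i$. If
$\lambda_i=\lambda_j=0$, then $E_{ij}=0$. If $\lambda_i,\lambda_j>0$, then
$w_{ij}=0$. If $\lambda_i=0<\lambda_j$, then $E_{ij}=\tilde U_{ij}\lambda_j$ and
$w_{ij}=a_i/(a_i+\rho\lambda_j)\le a_i/(\rho\lambda_j)$. Hence
\[
\rho\ip{E}{\D_{A-\rho X}E}\le2\sum_{i,j}a_i\lambda_j\tilde U_{ij}^2
=2\ip{A}{\tilde UX\tilde U^\top}.
\]
In the same way, $\rho\ip{F}{\D_{B-\rho Y}F}\le2\ip{B}{\tilde VY\tilde V^\top}$
with $\tilde V=V-Z^\top$. Using $AE_0=AUX$ and $BF_0=BVY$, we expand
\begin{align*}
2\ip{A}{\tilde UX\tilde U^\top}
&=2\ip{A}{UXU^\top}+4\ip{Z}{AE_0}+2\ip{A}{ZXZ^\top},\\
2\ip{B}{\tilde VY\tilde V^\top}
&=2\ip{B}{VYV^\top}-4\ip{Z^\top}{BF_0}+2\ip{B}{Z^\top YZ},\\
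2\mu\ip EF&=2\mu\ip{E_0}{F_0}-4\mu\ip{Z}{YE_0}+4\mu\ip{Z^\top}{XF_0}\\
&\qquad-4\mu\tr(ZXZ^\top Y)-4\mu\tr(Z^2XY).
\end{align*}
By the definition of $\Gamma$ and \eqref{eq:ident}, the terms quadratic in $Z$
add up to $-\kappa(Z)$. The terms linear in $Z$ add up to
$-4\ip{Z}{\Gamma_GE_0}+4\ip{Z^\top}{\Gamma_HF_0}$, which is
$O(\|(E_0,F_0)\|)$ because $\Gamma$ is bounded.
\end{proof}

We will use one special case twice. Let $u$ and $v$ be unit eigenvectors of $X$
and $Y$ with positive eigenvalues $\lambda$ and $\nu$. Let $p,q\ge0$ be bounded,
with $p\,u^\top Yu=q\,v^\top Xv$. The choice $U=p\,uu^\top/(2\lambda)$,
$V=-q\,vv^\top/(2\nu)$ satisfies $AU=BV=0$, and gives
\begin{equation}\label{eq:swap}
E_0=p\,uu^\top,\qquad F_0=-q\,vv^\top,\qquad
\nabla_0^2L[d,d]\le O(1)-2\mu pq\ip uv^2 .
\end{equation}
This is a matrix version of the test direction used for MPCC
in~\cite{ASS,Scholtes}. We next record the curvature of the added term.

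\begin{lemma}\label{lem:R}
Let the data be $C^2$, let $x\to\bar x$ and $\rho\to\infty$, let $d$ be bounded,
and put $(E,F)=D\Phi(x)d$.
\begin{enumerate}[(a)]
\item We have $\nabla^2R_\rho(x)[d,d]\le O(\sigma)$.
\item Suppose that there are unit vectors $u$ with $\|Gu\|=O(\delta)$ and with
$|u^\top Eu|$ bounded away from zero. Then $\nabla^2R_\rho(x)[d,d]\to-\infty$.
The same holds with $(H,F)$ in place of $(G,E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_i$ be the eigenvalues of $G$. In an eigenbasis of $G$, the
Daleckii--Krein formula~\cite[Theorem~V.3.3]{Bhatia} gives the second derivative
of $\tr r_\rho(G(\cdot))$ in the direction $d$ as
\[
\ip{r_\rho'(G)}{D^2G(x)[d,d]}
+\sum_{i,j}E_{ij}^2\int_0^1r_\rho''\big((1-s)g_i+sg_j\big)\,ds .
\]
The first term is $O(\sigma)$, and every term of the sum is nonpositive. The
same holds for $H$, which proves (a).

For (b), fix $K>0$ and let $\Pi$ be the spectral projector of $G$ for the
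interval $[-K\delta,K\delta]$. Then $\|u-\Pi u\|\le\|Gu\|/(K\delta)$. Since $E$
is bounded, $\|\Pi E\Pi\|$ is bounded away from zero if $K$ is large enough. On
this interval, $r_\rho''\le-(1+K^2)^{-3/2}\sigma/\delta$, and
$\sigma/\delta=\rho^{1/24}\to\infty$.
\end{proof}

By \eqref{T2}, \eqref{eq:shift} and Lemma~\ref{lem:R}(a), both Variant~II and
Variant~III satisfy
\begin{equation}\label{eq:psd}
\nabla_0^2L[d,d]\ge-o(1)\qquad\text{for every bounded sequence }d .
\end{equation}
The following lemma describes how S-stationarity can fail under this condition.

\begin{lemma}\label{lem:structure}
Let $\bar x$ be a feasible accumulation point of Variant~II or~III that
satisfies SDCMPCC-LICQ, and suppose that $\bar\Gamma\notin N^S(\bar X,\bar Y)$.
Then $\mu\to\infty$. Take spectral decompositions
$X=\sum_i\lambda_iu_iu_i^\top$ and $Y=\sum_j\nu_jv_jv_j^\top$, and pass to a
subsequence on which $u_i\to\bar u_i$, $v_j\to\bar v_j$, and all $\lambda_i$,
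$\nu_j$, $\mu\lambda_i$, $\mu\nu_j$ converge in $[0,\infty]$. Put
\[
\I:=\{i:\lim\mu\lambda_i>0\},\qquad\J:=\{j:\lim\mu\nu_j>0\},
\]
and let $\bar P_\I:=I-\sum_{i\in\I}\bar u_i\bar u_i^\top$ and
$\bar P_\J:=I-\sum_{j\in\J}\bar v_j\bar v_j^\top$. Then:
\begin{enumerate}[(a)]
\item the vectors $\bar u_i$ $(i\in\I)$ and $\bar v_j$ $(j\in\J)$ together form
an orthonormal family;
\item for $i\in\I$ and $j\in\J$,
\[
\bar P_\J\bar\Gamma_G\bar u_i=0,\qquad\bar P_\I\bar\Gamma_H\bar v_j=0,\qquad
\bar P_\J\bar\Gamma_G\bar P_\J\preceq0,\qquad
\bar P_\I\bar\Gamma_H\bar P_\I\preceq0;
\]
\item either $\lambda_i\to0$ for some $i\in\I$, or $\nu_j\to0$ for some
$j\in\J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Gamma_G\preceq\mu Y$ and $\Gamma_H\preceq\mu X$. If $\mu$ had a bounded
subsequence, both biactive blocks of $\bar\Gamma$ would be negative
semidefinite. Hence $\mu\to\infty$. For $i\in\I$ and $j\in\J$, \eqref{eq:compl}
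gives $Au_i=0$ and $Bv_j=0$ for large $k$, so that
\begin{equation}\label{eq:eig}
\Gamma_Gu_i=\mu Yu_i,\qquad\Gamma_Hv_j=\mu Xv_j .
\end{equation}

(a) Suppose that $\ip{\bar u_i}{\bar v_j}\ne0$ for some $i\in\I$ and $j\in\J$.
The numbers
\[
p:=\mu\,v_j^\top Xv_j\ge\mu\lambda_i\ip{u_i}{v_j}^2,\qquad
q:=\mu\,u_i^\top Yu_i\ge\mu\nu_j\ip{u_i}{v_j}^2
\]
are then bounded away from zero, and they are bounded above by \eqref{eq:eig}.
So \eqref{eq:swap} gives $\nabla_0^2L[d,d]\to-\infty$, contradicting
\eqref{eq:psd}.

(b) Let $P:=I-\sum_{j\in\J}v_jv_j^\top$. By the definition of $\J$, we have
$\mu PY\to0$, so $P\Gamma_G=-PA+o(1)$. Multiply on the right by $u_i$ or by $P$
and pass to the limit. This gives the two assertions on $\bar\Gamma_G$, and the
other two are symmetric.

(c) Since $\mu\to\infty$, the eigenvalues with indices outside $\I$ and $\J$ tend
to zero. If (c) failed, $\bar P_\I$ and $\bar P_\J$ would be the projectors onto
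$\ker\bar X$ and $\ker\bar Y$. Then (b) would give
$\bar\Gamma\in N^S(\bar X,\bar Y)$.
\end{proof}

\begin{theorem}\label{thm:second}
Let $\bar x$ be a feasible accumulation point of Variant~II or~III of
Algorithm~\ref{alg}. If SDCMPCC-LICQ holds at $\bar x$, then $\bar x$ is
M-stationary and satisfies WSONC.
\end{theorem}

\begin{proof}
Let $D\Phi(\bar x)\bar d=T_{\bar X,\bar Y}(\bar Z)$. The bounded right inverses
in the proof of Lemma~\ref{lem:curv} provide $(d,Z)\to(\bar d,\bar Z)$ with
$D\Phi(x)d=T_{X,Y}(Z)$. That lemma with $U=V=0$, together with \eqref{eq:psd},
gives $Q(d,Z)\ge-o(1)$. Hence $\bar Q(\bar d,\bar Z)\ge0$, which is WSONC.

Since $N^S\subset N^M$, it remains to prove that $\bar\Gamma\in N^M$ in the
situation of Lemma~\ref{lem:structure}. Define
\[
\tilde X:=\sum_{i\in\I}\lambda_i\bar u_i\bar u_i^\top,\qquad
\tilde Y:=\sum_{j\in\J}\nu_j\bar v_j\bar v_j^\top .
\]
This pair converges to $(\bar X,\bar Y)$, and it lies in $\W$ by part~(a).
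Complete the family in (a) to an orthonormal basis. In this basis, let
$\tilde\Gamma$ be obtained from $\bar\Gamma$ by changing only the following
entries and their transposes:
\[
\bar u_i^\top\tilde\Gamma_G\bar v_j:=\mu\nu_j\ip{u_i}{v_j},\qquad
\bar u_i^\top\tilde\Gamma_H\bar v_j:=\mu\lambda_i\ip{u_i}{v_j}
\qquad(i\in\I,\ j\in\J).
\]
By \eqref{eq:eig}, the new entries equal $u_i^\top\Gamma_Gv_j$ and
$u_i^\top\Gamma_Hv_j$, so $\tilde\Gamma\to\bar\Gamma$. They satisfy the last
relation of \eqref{eq:W} at $(\tilde X,\tilde Y)$. Part~(b) gives the other
relations of \eqref{eq:W} and the sign conditions on the common kernel. Thus
$\tilde\Gamma\in N^S(\tilde X,\tilde Y)$, and so
$\bar\Gamma\in N^M(\bar X,\bar Y)$.
\end{proof}

For generic data the conclusion improves to local optimality, and no CQ has to
be assumed. The proof is in Appendix~\ref{app:generic}. Its first step is the
matrix analogue of the genericity of MPCC-LICQ, due to Scholtes and
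St\"ohr~\cite{SS}.

\begin{theorem}\label{thm:generic}
Let $f$ and $\Phi$ be $C^\infty$. For almost every $S\in\Sy^m\times\Sy^m$, the
following holds for almost every $b\in\R^n$. If Variant~II or~III is applied to
the problem with data $f+\ip b\cdot$ and $\Phi+S$, then every feasible
accumulation point is an S-stationary strict local minimizer of that problem.
\end{theorem}

\subsection{Strong Stationarity}

We now show that the term $R_\rho$ excludes the vanishing eigenvalues in
Lemma~\ref{lem:structure}(c). Those much larger than $\delta$ are excluded by
differentiating along a curve of approximate solutions. Those of size at most
$\delta$ are excluded by the curvature of $R_\rho$.

We call the data \emph{subanalytic near $\bar x$} if their restrictions to some
closed ball centered at $\bar x$ have subanalytic graphs. This includes real
analytic data and semialgebraic data. We use the following standard
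facts~\cite{vdDM}. Globally subanalytic sets form an o-minimal structure
containing the semialgebraic sets and the compact subanalytic sets. We call them
\emph{definable}. A point in the closure of a definable set is the limit of a
definable curve in that set. A definable function $\varphi$ on a half-line
$(\rho_0,\infty)$ is eventually $C^1$ and monotone, and has a convergent Puiseux
expansion at infinity. Unless it is eventually zero, there are thus $c\ne0$ and
$q\in\mathbb Q$ such that
\[
\varphi(\rho)=c\rho^q(1+o(1)),\qquad
\dot\varphi:=\rho\,\frac{d\varphi}{d\rho}=(q+o(1))\varphi .
\]
In particular:
\begin{enumerate}[label=(D\arabic*)]
\item $\dot\varphi=O(|\varphi|)$, and $\dot\varphi\to0$ if $\varphi$ has a
finite limit;
\item if $\varphi>0$ and $\varphi\to0$, then $\dot\varphi\le-c'\varphi$ for some
$c'>0$ and all large $\rho$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
Let $\bar x$ be a feasible accumulation point of Variant~III. Assume that the
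spectral CQ holds at $\bar x$ and that the data are subanalytic near $\bar x$.
Along any subsequence converging to $\bar x$, a positive eigenvalue $g$ of $G$
or $H$ that tends to zero satisfies $g=O(\delta)$.
\end{lemma}

\begin{proof}
Otherwise, along a further subsequence, $g\to0$, $\delta/g\to0$, and
$\hat\Lambda$ converges to some $\hat\Lambda^*$. Write
$\Psi=L_\rho(\cdot,\hat\Lambda)+R_\rho$. By \eqref{eq:shift} and
$\varepsilon_k=O(\rho_k^{-1/3})$, there is a constant $K$ such that
\begin{equation}\label{eq:tests}
\|\nabla\Psi(x)\|\le K\rho^{-1/3},\qquad
\nabla_0^2\Psi(x)\succeq-K\rho^{-1/3}I .
\end{equation}

\emph{Selection of a curve.} Consider all tuples
$(1/\rho,x,\hat\Lambda,g,\delta/g)$ such that $\rho\ge1$, $x$ lies in the
interior of the ball on which the data are subanalytic,
$\hat\Lambda\in\mathcal K$, \eqref{eq:tests} holds, and $g$ is a positive
eigenvalue of $G(x)$ or $H(x)$. The mappings $M\mapsto[M]_+$, $M\mapsto\D_M$ and
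$(\rho,M)\mapsto\tr r_\rho(M)$ are semialgebraic, and derivatives of definable
functions are definable. So this set of tuples is definable, and its closure
contains $(0,\bar x,\hat\Lambda^*,0,0)$.

Select a definable curve in the set that tends to this point. Its first
coordinate is eventually strictly monotone, so we may use $\rho$ as the
parameter. We obtain definable functions $x(\rho)\to\bar x$,
$\hat\Lambda(\rho)\to\hat\Lambda^*$ and $g(\rho)\to0$ that satisfy
\eqref{eq:tests} and $\delta/g\to0$. Every sequence on this curve with
$\rho\to\infty$ is admissible. Lemma~\ref{lem:est} and (D1) therefore give
\begin{equation}\label{eq:curve}
\Omega,\ \dot\Omega=O(\rho^{1/3}),\qquad\Delta=O(\rho^{-2/3}),\qquad
\dot x\to0 .
\end{equation}

\emph{Derivative of the multiplier.} Let $M=\hat\Lambda+\rho C(x)$ and
$\dot C=DC(x)\dot x$. Then $\dot M=M+N+\rho\dot C$, where
$N:=\rho\,d\hat\Lambda/d\rho-\hat\Lambda$ is bounded by (D1). The rank of $M$ is
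eventually constant, so the block of $\dot M$ on $\ker M$ vanishes. By
Lemma~\ref{lem:proj},
\begin{equation}\label{eq:Omegadot}
\dot\Omega=\D_M\dot M=\Omega+\D_MN+\rho\,\D_M\dot C .
\end{equation}
Together with \eqref{eq:curve}, this yields $\D_M\dot C=O(\rho^{-2/3})$. Since
$\D_M$ is self-adjoint and fixes $\Omega$,
\begin{equation}\label{eq:small}
\ip{\Omega+\D_MN}{\dot C}=\ip{\Omega+N}{\D_M\dot C}=O(\rho^{-1/3}).
\end{equation}

\emph{Derivative of the gradient.} Put $s(t)=\sqrt{t^2+\delta^2}$ and
\[
h_\rho(t):=-\rho\,\frac{\partial}{\partial\rho}r'_\rho(t)
=\frac{\sigma}{12}\Big(1-\frac t{s(t)}\Big)+\frac{\sigma\delta^2t}{8s(t)^3}.
\]
We have $|h_\rho|\le\sigma$ on $\R$. Since $1-t/s=\delta^2/(s(s+t))$ and
$\sigma\delta^2=\rho^{-1/3}$, we also have
\begin{equation}\label{eq:h}
\frac{\rho^{-1/3}}{24(t^2+\delta^2)}\le h_\rho(t)
\le\frac{\rho^{-1/3}}{t^2+\delta^2}\qquad(t>0).
\end{equation}
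Let $e:=\nabla\Psi(x)=\nabla f(x)+DC(x)^*\Omega+\nabla R_\rho(x)$. We
differentiate $e$ along the curve, take the inner product with $\dot x$, and use
\eqref{eq:Omegadot}:
\[
\ip{\dot e}{\dot x}=\nabla_0^2\Psi(x)[\dot x,\dot x]+\ip{\Omega+\D_MN}{\dot C}
-\ip{h_\rho(G)}{\dot G}-\ip{h_\rho(H)}{\dot H}.
\]
Let $g_1,\dots,g_{2m}$ be the ordered eigenvalues of $G$ followed by those of
$H$. They are definable functions of $\rho$. The last two inner products add up
to $\sum_ih_\rho(g_i)\dot g_i$, as one sees by differentiating
$\tr\varphi(G)+\tr\varphi(H)=\sum_i\varphi(g_i)$ for a fixed antiderivative
$\varphi$ of $h_\rho$. By (D1) and \eqref{eq:tests},
$\dot e=O(\rho^{-1/3})$. The curvature bound in \eqref{eq:tests} and
\eqref{eq:small} now give
\begin{equation}\label{eq:key}
\sum_{i=1}^{2m}h_\rho(g_i)(-\dot g_i)\le O(\rho^{-1/3}).
\end{equation}

\emph{Conclusion.} Each $g_i$ is eventually of one of three types.
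\begin{itemize}
\item It has a positive limit. Its term in \eqref{eq:key} is $o(\rho^{-1/3})$,
by \eqref{eq:h} and (D1).
\item It is nonpositive. Since $(G,H)=(X,Y)-\Delta$ with $X,Y\succeq0$, we have
$g_i=O(\rho^{-2/3})$. By (D1), its term is $O(\rho^{-2/3})$.
\item It is positive and tends to zero. By \eqref{eq:h} and (D2), its term is at
least $c\rho^{-1/3}g_i/(g_i^2+\delta^2)$ for some $c>0$.
\end{itemize}
So \eqref{eq:key} implies that $g_i/(g_i^2+\delta^2)$ is bounded for every
eigenvalue of the third type. The function $g$ eventually coincides with one of
these. But $g\to0$ and $\delta/g\to0$ imply $g/(g^2+\delta^2)\to\infty$, a
contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:strong}
Let $\bar x$ be a feasible accumulation point of Variant~III of
Algorithm~\ref{alg}. Assume that $f$, $G$ and $H$ are real analytic near
$\bar x$ or, more generally, $C^2$ and subanalytic near $\bar x$. If
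SDCMPCC-LICQ holds at $\bar x$, in particular if SDCMPCC-Robinson holds, then
$\bar x$ is S-stationary and satisfies WSONC.
\end{theorem}

\begin{proof}
WSONC follows from Theorem~\ref{thm:second}. Suppose that
$\bar\Gamma\notin N^S(\bar X,\bar Y)$, and take the subsequence of
Lemma~\ref{lem:structure}. By part~(c) and the symmetry between $G$ and $H$, we
may assume that $X$ has an eigenvalue $\lambda$, with unit eigenvector $u$, such
that
\[
\lambda\to0,\qquad\lim\mu\lambda>0 .
\]
We have $\|\Delta\|=O(\rho^{-2/3})=o(\delta)$. By Weyl's inequality and
Lemma~\ref{lem:gap}, every eigenvalue of $X$ or $Y$ that tends to zero is
$O(\delta)$. In particular, $\|Gu\|=O(\delta)$.

By \eqref{T2} and \eqref{eq:shift},
$\nabla_0^2L[d,d]+\nabla^2R_\rho(x)[d,d]\ge-o(1)$ for bounded $d$. To reach a
contradiction, it is enough to find bounded directions $d$ that satisfy
$\nabla_0^2L[d,d]\le O(1)$ and the hypothesis of Lemma~\ref{lem:R}(b). After
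passing to a subsequence, one of the following cases holds.

\emph{Case 1: $Y$ has a positive eigenvalue $\nu\to0$.} Let $v$ be a
corresponding unit eigenvector, so that $\|Hv\|=O(\delta)$. Choose $p,q\ge0$
with $p+q=1$ and $p\,u^\top Yu=q\,v^\top Xv$. Then \eqref{eq:swap} gives
$\nabla_0^2L[d,d]\le O(1)$. By \eqref{eq:lift},
\[
u^\top Eu=p+2\lambda\,u^\top Zu=p+o(1),\qquad
v^\top Fv=-q-2\nu\,v^\top Zv=-q+o(1).
\]
Along a subsequence, either $p\ge1/2$ or $q\ge1/2$. So Lemma~\ref{lem:R}(b)
applies.

\emph{Case 2: the positive eigenvalues of $Y$ are bounded away from zero.} Let
$z$ be the orthogonal projection of $u$ onto $\ker Y$. By \eqref{eq:eig},
\[
\|u-z\|=O(\|Yu\|)=O(1/\mu).
\]
Apply Lemma~\ref{lem:curv} with $U=zu^\top/\lambda$ and $V=0$. Then
$E_0=zu^\top+uz^\top$ is bounded, $F_0=0$ and $\ip{E_0}{Y}=0$. Since $Au=0$ and
$\|A\|=\|\mu Y-\Gamma_G\|=O(\mu)$,
\[
\ip{A}{UXU^\top}=\frac{z^\top Az}{\lambda}
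=\frac{(z-u)^\top A(z-u)}{\lambda}=O\Big(\frac1{\mu\lambda}\Big)=O(1).
\]
Hence $\nabla_0^2L[d,d]\le O(1)$. Moreover,
$u^\top Eu=2\ip uz+2\lambda\,u^\top Zu\to2$, so Lemma~\ref{lem:R}(b) applies.

Both cases are contradictory. Therefore $\bar\Gamma\in N^S(\bar X,\bar Y)$.
\end{proof}

\begin{remark}
Suppose that $G$ and $H$ are block diagonal with a common pattern.
Theorems~\ref{thm:first}, \ref{thm:second} and~\ref{thm:strong} remain true when
the multipliers, their estimates and $Z$ are restricted to this pattern. The
proofs are the same, with each eigenvector chosen inside one block. Blocks of
order one give MPCC and MPCC-LICQ.
\end{remark}

We finish by examining the hypotheses.

\begin{example}\label{ex:sharp}
Let $m=1$, $\mathcal B=\{0\}$, and $\rho_{k+1}\ge\eta\rho_k\ge\eta$ for all $k$.
In (i)--(iii), take $G(x)=x_1$ and $H(x)=x_2$. Then SDCMPCC-Robinson holds at
$\bar x=0$, and $\bar\Gamma=-\nabla f(0)$. The cone $N^S(0,0)$ is the
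nonpositive quadrant, and $N^M(0,0)$ is its union with the two axes.
\begin{enumerate}[(i)]
\item \emph{The gradient test does not give M-stationarity.} For $f=-x_1-x_2$,
the points $\rho^{-1/3}(1,1)$ are stationary for $L_\rho(\cdot,0)$. Their limit
has $\bar\Gamma=(1,1)\notin N^M(0,0)$.

\item \emph{The term $R_\rho$ cannot be omitted.} For $f=-x_2$ and
$x=(\rho^{-1/6},\rho^{-2/3})$,
\[
\nabla L_\rho(x,0)=(\rho^{-1/2},0),\qquad
\nabla_\varepsilon^2L_\rho(x,0)\succeq
\begin{pmatrix}\rho^{-1/3}&2\rho^{1/6}\\2\rho^{1/6}&\rho^{2/3}\end{pmatrix}
\succeq-3\rho^{-1/3}I .
\]
Both tests hold with $\varepsilon=3\rho^{-1/3}$, but
$\bar\Gamma=(0,1)\notin N^S(0,0)$.

\item \emph{Theorem~\ref{thm:strong} fails for $C^\infty$ data.} Let
$f=\varphi(x_1)-x_2$, where $\varphi(t)=e^{-1/t^2}\sin(1/t)$ and
$\varphi(0)=0$. The function $\varphi$ has strict local minimizers
$t_k\downarrow0$, and each $(t_k,0)$ is a strict local minimizer of \eqref{P}.
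Since $R_\rho\to0$ uniformly on bounded sets, the minimizers of
$L_\rho(\cdot,0)+R_\rho$ over a small ball around $(t_k,0)$ converge to that
point as $\rho\to\infty$. For $\rho_k$ large enough, $\Psi_k$ thus has a local
minimizer $x^k$ within $1/k$ of $(t_k,0)$. By Proposition~\ref{prop:inner}, this
is a run of Variant~III. Its limit again has $\bar\Gamma=(0,1)$.

\item \emph{The spectral CQ is not enough for Theorem~\ref{thm:strong}.} For
$n=1$, $G(x)=H(x)=x$ and $f(x)=-x$, the global minimizers of $\Psi_k$ converge
to the only feasible point, $0$. The spectral CQ holds by
Example~\ref{ex:monotone}, but $\bar\Gamma_G+\bar\Gamma_H=1$ excludes
S-stationarity.
\end{enumerate}
\end{example}

\section{Conclusions}\label{sec:concl}

An augmented Lagrangian method for SDCMPCC does not need to keep the
complementarity set in its subproblems. Its multiplier estimates may grow like
$\rho^{1/3}$, yet a gradient test gives spectral C-stationarity under a CQ
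weaker than SDCMPCC-Robinson. Under SDCMPCC-LICQ, a curvature test adds
M-stationarity and WSONC, and for generic data it gives strict local minimizers.
For analytic data, the term $R_\rho$ gives S-stationarity together with WSONC.

These results are asymptotic. We give no bound on the total work, and the
exponents in \eqref{eq:R} were chosen for the proof and have not been tested
numerically. It also remains to decide whether Theorem~\ref{thm:second} gives
M-stationarity under a weaker CQ, and to extend the analysis to other symmetric
cones.

\appendix

\section{Proof of Finite Termination for the Subproblems}\label{app:inner}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Choose $\varphi\in C^1(\R)$ with
$\mathbf 1_{[0,\infty)}\le\varphi'\le\mathbf 1_{[-\varepsilon,\infty)}$. The
matrix function $M\mapsto\varphi(M)$ is $C^1$. By the Daleckii--Krein
formula~\cite[Theorem~V.3.3]{Bhatia}, its derivative $D\varphi(M)$ has the
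weights \eqref{eq:weights} with $\varphi'$ in place of the indicator function.
Hence $\D_M\preceq D\varphi(M)\preceq\D_{M+\varepsilon I}$. Using $D\varphi(M)$
in the definition of the Hessian, we obtain a continuous matrix function
$\mathcal H$ with
\[
\nabla_0^2\Psi(x)\preceq\mathcal H(x)\preceq\nabla_\varepsilon^2\Psi(x).
\]
The function $s\mapsto\ip{\nabla\Psi(x+sd)}{d}$ is locally Lipschitz. By
Lemma~\ref{lem:proj} and $\ip{[E_{00}]_+}{E_{00}}\le\|E_{00}\|^2$, its right
derivative is at most $\nabla_0^2\Psi(x+sd)[d,d]\le\mathcal H(x+sd)[d,d]$.
Integrating twice,
\[
\Psi(x+sd)\le\Psi(x)+s\ip{\nabla\Psi(x)}{d}+\frac{s^2}2\mathcal H(x)[d,d]+o(s^2)
\qquad(s\downarrow0),
\]
uniformly for $\|d\|=1$ and for $x$ in a bounded set.

At a local minimizer the gradient vanishes, and this inequality forces
$\mathcal H(x)\succeq0$. So both tests hold. On a bounded sublevel set, the
inequality gives $s_0\in(0,1]$ such that every $s\le s_0$ is acceptable, for
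either choice of $d$. Each step then decreases $\Psi$ by at least
$\varepsilon s_0^2/16$, so there are finitely many steps. For gradient steps,
uniform continuity of $\nabla\Psi$ on bounded sets already provides $s_0$.
\end{proof}

\section{Proof of Generic Local Optimality}\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) \emph{Choice of $S$ and $b$.} By the parametric transversality
theorem~\cite[Section~2.3]{GP}, for almost every $S$ the mapping $\Phi+S$ is
transversal to each of the finitely many orbits in $\W$. By \eqref{eq:onto},
SDCMPCC-LICQ then holds at all feasible points. Fix such an $S$ and write $\Phi$
for $\Phi+S$.

Let $\mathcal M$ be the preimage of an orbit. The set
\[
\mathcal N:=\{(x,\Gamma):x\in\mathcal M,\ \Gamma\in N^W(\Phi(x))\}
\]
is a smooth vector bundle of total dimension $n$. Let $\mathcal N_0$ be the
closed subset on which $(\Gamma_G)_{\beta\beta}(\Gamma_H)_{\beta\beta}$ has a
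zero or a multiple eigenvalue. The biactive blocks are unrestricted in
\eqref{eq:W}, so $\mathcal N_0$ meets each fiber in a proper algebraic subset.
Thus $\mathcal N_0$ has measure zero, and so does its image in $\R^n$ under the
smooth mapping $(x,\Gamma)\mapsto-\nabla f(x)-D\Phi(x)^*\Gamma$. Furthermore,
for almost every $b$, all critical points of $f+\ip b\cdot$ on $\mathcal M$ are
nondegenerate~\cite[Section~1.7]{GP}. Fix $b$ outside these null sets for all
orbits, and write $f$ for $f+\ip b\cdot$.

(ii) \emph{The multiplier.} Let $\bar x$ be a feasible accumulation point, and
put $K=(\bar\Gamma_G)_{\beta\beta}$ and $N=(\bar\Gamma_H)_{\beta\beta}$. By (i),
the eigenvalues of $KN$ are simple and nonzero. Suppose that
$\bar\Gamma\notin N^S(\bar X,\bar Y)$. With the notation of
Lemma~\ref{lem:structure}, split the common kernel of $\bar X$ and $\bar Y$ into
three orthogonal parts. The first is spanned by the $\bar u_i$ with $i\in\I$ and
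$\lambda_i\to0$. The third is spanned by the $\bar v_j$ with $j\in\J$ and
$\nu_j\to0$. The second is the remainder. By part~(b) of the lemma,
\[
K=\begin{pmatrix}0&0&K_1\\0&*&*\\K_1^\top&*&*\end{pmatrix},\qquad
N=\begin{pmatrix}*&*&N_1\\ {*}&*&0\\N_1^\top&0&0\end{pmatrix},\qquad
KN=\begin{pmatrix}K_1N_1^\top&0&0\\ {*}&*&0\\ {*}&*&K_1^\top N_1\end{pmatrix}.
\]
The blocks $K_1N_1^\top$ and $K_1^\top N_1$ have the same nonzero eigenvalues.
By part~(c), at least one of them is nonempty. So $KN$ has a zero or a multiple
eigenvalue, a contradiction.

Thus $\bar x$ is S-stationary. Since $K$ and $N$ are nonsingular, they are
negative definite. By Theorem~\ref{thm:second}, Remark~\ref{rem:hess} and the
nondegeneracy in (i),
\begin{equation}\label{eq:sosc}
\bar Q(d,Z)>0\quad\text{whenever }d\ne0\text{ and }
D\Phi(\bar x)d=T_{\bar X,\bar Y}(Z).
\end{equation}

(iii) \emph{Local optimality.} Suppose that there is a sequence of feasible
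points $y\to\bar x$ with $t:=\|y-\bar x\|>0$ and $f(y)\le f(\bar x)$. We can
write
\begin{equation}\label{eq:normalform}
\Phi(y)=e^Z\cdot(\bar X+E,\bar Y+F),\qquad\|Z\|+\|(E,F)\|=O(t),
\end{equation}
where $E,F\succeq0$ are supported on the $\beta\beta$ block. To see this, note
that $G(y)$ and $H(y)$ are the positive and negative parts of $G(y)-H(y)$. The
spectral subspaces of this matrix for the eigenvalues near the positive, zero
and negative eigenvalues of $\bar X-\bar Y$ are within $O(t)$ of those of
$\bar X-\bar Y$. So an orthogonal matrix $I+O(t)$ brings the pair to block
diagonal form. The action of a block diagonal matrix $I+O(t)$ then turns the
positive definite blocks $\alpha\alpha$ and $\gamma\gamma$ into those of
$\bar X$ and $\bar Y$. Taking the matrix logarithm gives $Z$.

Since $K,N\prec0$, there is $c>0$ with $\ip{\bar\Gamma}{(E,F)}\le-2c\|(E,F)\|$.
By \eqref{eq:normalform} and Remark~\ref{rem:hess}, for small $t$,
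\[
\ip{\bar\Gamma}{\Phi(y)-\Phi(\bar x)}
\le\tfrac12\bar\kappa(Z)-c\|(E,F)\|+o(t^2).
\]
The gradient of $f+\ip{\bar\Gamma}{\Phi}$ vanishes at $\bar x$, so Taylor's
formula for this function gives
\[
0\ge f(y)-f(\bar x)\ge\tfrac12\bar Q(y-\bar x,Z)+c\|(E,F)\|+o(t^2).
\]
Hence $\|(E,F)\|=O(t^2)$. Any accumulation point $(d,Z')$ of $(y-\bar x,Z)/t$
then satisfies $\|d\|=1$, $D\Phi(\bar x)d=T_{\bar X,\bar Y}(Z')$ and
$\bar Q(d,Z')\le0$. This contradicts \eqref{eq:sosc}.
\end{proof}

\end{document}
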